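# Exact Bayesian Analysis of Interacting Square-Root Diffusions without the Feller Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When square-root factors feed into one another, as in the canonical affine term structure models, no closed form is known for the transition density. If the Feller condition also fails, the process reaches a boundary whose index varies with the state. We show that such models have an exact state-space form: the transition density is the marginal of an explicit nonnegative density over finitely many latent points. We assume a well-posed model with smooth, polynomially controlled coefficients, a drift that points strictly inward at the boundary, independent square-root shocks, and nondegenerate remaining factors. The representation gives exact simulation at finite expected cost and a posterior sampler with no discretization error. The latent points carry finite Fisher information. For stationary ergodic models with finite moments and observed factors, we deduce Local Asymptotic Normality. Under identification and nonsingular information, we also obtain a Bernstein-von Mises theorem and show that the ideal two-block Gibbs sampler does not degenerate as the sample grows. The conditions are verified for stable canonical affine models under a restriction that excludes aliasing. The Feller condition is never imposed.

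**Keywords:** Cox-Ingersoll-Ross process, affine diffusion, Feller condition, exact simulation, data augmentation, Bernstein-von Mises theorem.

**JEL classification:** C11, C15, C32, C58, G12.

## 1 Introduction

The square-root process of Cox et al. (1985), or CIR process, usually enters term structure models as one of several interacting factors. We study diffusions on $E=[0,\infty)^m\times\mathbb R^{d-m}$ of the form

$$
\begin{aligned}
dX^i_t&=b_i(X_t)\,dt+\sqrt{2s_i(X_t)X^i_t}\,dW^i_t,\qquad i\le m,\\
dX^G_t&=b_G(X_t)\,dt+\sqrt{2S(X_t)}\,dW^G_t,
\end{aligned}\tag{1}
$$

where $W$ is a standard Brownian motion, $G$ labels the last $d-m$ coordinates, and the coefficients depend on a parameter $\theta$. Equation (1) includes the canonical affine models of Dai and Singleton (2000) and many models with nonlinear drift.

Let $y^{[i]}$ denote $y$ with its $i$-th coordinate set to zero. The behavior of factor $i$ near zero is governed by its *Feller index*

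$$
\alpha_i(y)=b_i(y^{[i]})/s_i(y^{[i]}).
$$

The *Feller condition* is $\alpha_i\ge1$. For a single CIR process the index is a constant. With feedback it moves with the other factors, so the boundary can be attainable in one region and unattainable in another.

Amengual and Puig-Codina (2026) give a Bayesian treatment of the scalar process at every positive index. They derive a Gibbs sampler from the Poisson-Gamma form of the transition density, and prove Local Asymptotic Normality (LAN) and a Bernstein-von Mises theorem. Their LAN result removes the Feller condition from Overbeck and Rydén (1997); see Ning (2026) for high-frequency sampling under the strict Feller condition. They note that their augmented likelihood would factorize over independent factors. Under feedback, the closed-form density on which these arguments rest is unavailable.

Likelihood inference for interacting factors has therefore relied on approximations, such as the expansions of Aït-Sahalia and Kimmel (2010) and Filipović et al. (2013). Imputing a fine Euler grid, as in Elerian et al. (2001) and Eraker (2001), trades bias against mixing, because in the limit the imputed path determines the volatility parameters (Roberts and Stramer, 2001). Below the Feller threshold there is a second obstacle. A scalar path that reaches zero reveals its index (Overbeck, 1998), so a change of measure cannot move between indices.

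The exact inference methods of Beskos et al. (2006), Sermaidis et al. (2013) and Pei et al. (2026) require reduction to unit volatility and gradient drift. Exact simulation with degenerate boundaries is known for special structures, including Wishart (Ahdida and Alfonsi, 2013) and Wright-Fisher processes (Jenkins and Spanò, 2017). Blanchet and Zhang (2020) simulate general uniformly elliptic diffusions exactly, at infinite expected cost. Blanchet et al. (2026) achieve finite expected cost for uniformly elliptic diffusions with bounded coefficients. None of these results covers (1) with general feedback and attainable boundaries.

Our objective is an exact likelihood theory for that case. We construct an explicit subsolution of the forward equation that carries no flux through the boundary. Its defect is a probability density, and iterating it expresses the transition density as a series of nonnegative terms. The expansion is a form of Levi's parametrix, whose usual probabilistic version has signed weights (Bally and Kohatsu-Higa, 2015). Weights with a variable exponent, and the logarithmic terms they produce, appear in Epstein and Mazzeo (2016). Our cutoff uses the time derivative of a log heat kernel, as in Li and Yau (1986). The new step is to make the defect nonnegative up to the faces and corners of $E$, with finite Fisher information.

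Section 2 gives the state-space form (Theorem 1), exact simulation (Theorem 2) and posterior sampling (Theorem 3). Section 3 contains the large-sample results (Theorems 4 to 6). Section 4 treats affine models and Section 5 concludes. Proofs are in Appendix A.

## 2 Bayesian Analysis

### 2.1 An Exact State-Space Form

Let $A(y)$ be the block-diagonal matrix with blocks $s_1y_1,\dots,s_my_m,S$. The generator of (1) and its formal adjoint are

$$
LU=\sum_{k,l}A_{kl}\partial_k\partial_lU+b\cdot\nabla U,\qquad
L^*U=\sum_{k,l}\partial_k\partial_l(A_{kl}U)-\operatorname{div}(bU).
$$

Write $E^\circ$ for the interior of $E$ and $\langle x\rangle=2+|x|^2$. The parameter space $\Theta$ is a compact convex Euclidean set with nonempty interior.

**Assumption 1** *The following hold, with bounds that are uniform in $\theta\in\Theta$.*

1. *The functions $b,s_i,S$ and their derivatives of order at most two in $y$ and at most one in $\theta$ are continuous and grow at most polynomially in $y$.*
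2. *We have $s_i>0$, $S$ positive definite, and $b_i>0$ on $\{y_i=0\}$. The functions $1/s_i(y)$, $S(y)^{-1}$ and $1/b_i(y^{[i]})$ grow at most polynomially.*
3. *$y\cdot b(y)+\operatorname{tr}A(y)\le C\langle y\rangle$.*
4. *The martingale problem for $L$ on $E$ has a unique solution from every starting point.*

Fix $x\in E$ and let a bar denote evaluation at $x$. Freezing the coefficients gives the following model for a step of length $t$, with independent blocks:

$$
h_i\sim\mathcal P\Big(\frac{x_i}{\bar s_it}\Big),\qquad
y_i\mid h_i\sim\mathcal G(\bar\alpha_i+h_i,\ \bar s_it),\qquad
y_G\sim\mathcal N(x_G,\ 2t\bar S).
$$

Here $\mathcal G$ is the Gamma law, indexed by shape and scale. Let $g(t,x,y)$ be the density of $y$. It is a product of scaled noncentral $\chi^2$ densities and a normal density.

Choose an exponent $\kappa>0$ and set

$$
\bar c=\sum_{i\le m}\bar\alpha_i+2m+\frac{d-m}{2},\qquad r=\langle x\rangle^{-\kappa},\qquad \delta=(t/r)^{1/4},
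$$

$$
Z=t\,\partial_t\log g+1+9\bar c,\qquad f=1-\delta Z,
$$

$$
M=\prod_{i\le m}y_i^{\alpha_i(y)-\bar\alpha_i}\,e^{Q(y_i)-Q(x_i)},\qquad Q(z)=z\log^4z,\quad Q(0)=0.
$$

For $t>0$ and $y\in E^\circ$, define the two kernels

$$
q(t,x,y)=M\,g\,\max(f,0)^6,\qquad \Phi(t,x,y)=L^*q-\partial_tq,\tag{2}
$$

where $L^*$ acts on $y$. Both are closed-form expressions in the coefficients, their first two derivatives, and Bessel functions. We will see that $Z\ge1$, so both vanish for $t\ge r$.

Each factor in (2) has a role. The power of $y_i$ in $M$ gives $q$ the correct boundary exponent at every point of a face, which stops probability from leaking through it. Differentiating this exponent creates unbounded logarithmic terms, and $Q$ dominates them. The factor $f$ removes enough mass to absorb the error from freezing the coefficients.

A *skeleton* $\omega$ on $(0,\Delta)$ consists of an integer $N\ge0$, times $0<t_1<\dots<t_N<\Delta$ and states $z_1,\dots,z_N\in E^\circ$. Let $d\omega$ be the sum over $N$ of the corresponding Lebesgue measures. With $(t_0,z_0)=(0,x)$, put

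$$
p^c_\theta(x;\omega,y)=\prod_{k=1}^N\Phi(t_k-t_{k-1},z_{k-1},z_k)\ \times\ q(\Delta-t_N,z_N,y).\tag{3}
$$

**Theorem 1** *Exact State-Space Form.*

*Under Assumption 1 there is a $\kappa_0$, depending only on the dimensions and the bounds in that assumption, with the following property. For $\kappa\ge\kappa_0$ and all $\theta\in\Theta$, $x\in E$ and $\Delta>0$, we have $\Phi\ge0$, and (3) is a probability density in $(\omega,y)$. Its marginal*

$$
p_\theta(x,y)=\int p^c_\theta(x;\omega,y)\,d\omega
$$

*is a density of $X_\Delta$ given $X_0=x$. Moreover, $\mathbb E\{N\}\le\langle x\rangle^C$, where $C$ does not depend on $\theta$ or $x$.*

From now on $\kappa\ge\kappa_0$ is fixed. No limit is taken in (3): the identity is exact for this value of $\kappa$.

### 2.2 Exact Simulation

Let $t^*=(1+1/\bar c)t$. Define $\hat g(t,x,\cdot)$ as the equally weighted mixture of $g(t^*,x,\cdot)$ and the $m$ densities obtained from it by halving one of the $\bar\alpha_i$. Lemma A.4 supplies a constant $C_0$ such that

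$$
q\le\langle x\rangle^{C_0}\hat g,\qquad \Phi\le\langle x\rangle^{C_0}(\delta/t)\,\hat g.
$$

Start at $z=x$ with remaining time $\rho=\Delta$, and repeat the following. The kernels are always based at the current $z$.

1. With probability $4/5$, draw $t=rU^4$ with $U$ uniform on $(0,1)$, and draw $y\sim\hat g(t,z,\cdot)$. If $t<\rho$, accept with probability $t\Phi/(\langle z\rangle^{C_0}\delta\hat g)$. On acceptance, replace $(z,\rho)$ by $(y,\rho-t)$.
2. With the remaining probability $1/5$, draw $y\sim\hat g(\rho,z,\cdot)$ and accept with probability $q/(\langle z\rangle^{C_0}\hat g)$, evaluated at $(\rho,z,y)$. On acceptance, stop and return $y$.

**Theorem 2** *Exact Simulation.*

*Under Assumption 1, the output has the law of $X_\Delta$ given $X_0=x$. The expected number of proposals is at most $\langle x\rangle^C$.*

Each proposal uses a fixed number of uniform, Poisson, Gamma and normal draws, and a fixed number of function evaluations. As usual in exact simulation, we count these at unit cost in real arithmetic.

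### 2.3 Posterior Sampling

Suppose that $x_0\in E$ and $x_1,\dots,x_T\in E^\circ$ are observed at intervals $\Delta$. We condition on $x_0$. Throughout, the prior density $\pi$ is continuous and positive on $\Theta$. With one skeleton per interval, the augmented posterior is proportional to

$$
\pi(\theta)\prod_{n=1}^Tp^c_\theta(x_{n-1};\omega_n,x_n).\tag{4}
$$

It can be evaluated without any integration. Consider the following sweep.

1. Update each $\omega_n$ by an independence Metropolis-Hastings step whose proposal density is everywhere positive.
2. Update $\theta$ by a nondegenerate Gaussian random-walk Metropolis step.

**Theorem 3** *Ergodicity of the Sampler.*

*Under Assumption 1, for almost every sample, (4) is normalizable and its $\theta$-marginal is the exact posterior of model (1). The sampler converges to (4) in total variation from posterior-almost every starting value.*

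The same proof covers irregular deterministic observation times, since $\Delta$ may change from one interval to the next.

## 3 Large-Sample Theory

An exact augmentation could still be uninformative about the posterior's spread, if the latent variables pinned down $\theta$ as a continuous path does. We now show that skeletons do not. The interval $\Delta$ is fixed and $T\to\infty$.

**Assumption 2** *The true value $\theta_0$ is interior to $\Theta$. Under $\theta_0$ the sampled chain is stationary and ergodic, and its marginal law $\nu_0$ has finite moments of all orders.*

All likelihoods are conditional on $X_0$, whose law we keep equal to $\nu_0$.

**Theorem 4** *Finite Information and Local Asymptotic Normality.*

*Under Assumption 1, the families $p_\theta(x,\cdot)$ and $p^c_\theta(x;\cdot)$ are differentiable in quadratic mean at every interior $\theta$, with Fisher information of norm at most $\langle x\rangle^C$.*

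*Under Assumption 2 as well, let $K$ and $J$ be the respective averages of these information matrices over $\nu_0$ at $\theta_0$. Then $K\le J$ and both are finite. For every fixed $u$, the likelihood ratio $R_T(u)$ of $\theta_0+u/\sqrt T$ to $\theta_0$ satisfies*

$$
\log R_T(u)=u^\top\zeta_T-\tfrac12u^\top Ku+o_P(1),\qquad \zeta_T\Rightarrow\mathcal N(0,K).
$$

*The same holds for the augmented data, with $J$ and a normalized score $\zeta^c_T$.*

Thus parameters at distance $O(T^{-1/2})$ remain contiguous even when the factors visit zero between observations. This extends to interacting factors the finding of Amengual and Puig-Codina (2026) that discrete sampling eliminates the superefficiency of continuous records.

**Assumption 3** *The matrix $K$ is nonsingular, and the law $\nu_0(dx)\,p_\theta(x,y)\,dy$ differs from its value at $\theta_0$ whenever $\theta\ne\theta_0$.*

**Theorem 5** *Bernstein-von Mises.*

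*Under Assumptions 1 to 3, let $\hat\theta_T=\theta_0+K^{-1}\zeta_T/\sqrt T$. Then*

$$
\big\|\Pi(\cdot\mid x_0,\dots,x_T)-\mathcal N(\hat\theta_T,\ K^{-1}/T)\big\|_{TV}\to0
$$

*in probability. The same holds for the posterior given the augmented data, with $(J,\zeta^c_T)$ in place of $(K,\zeta_T)$.*

The *ideal Gibbs sampler* alternates draws from the two conditionals of (4): the skeletons given $\theta$, and $\theta$ given the skeletons.

**Theorem 6** *Absence of Degeneracy.*

*Under Assumptions 1 to 3, let $\theta,\theta'$ be consecutive draws from the stationary ideal Gibbs sampler. Conditionally on the data, the pair $\sqrt T(\theta-\hat\theta_T,\ \theta'-\hat\theta_T)$ converges weakly, in probability, to a centered normal pair $(U,U')$ with*

$$
\operatorname{Var}U=\operatorname{Var}U'=K^{-1},\qquad \mathbb E\{U'\mid U\}=(I-J^{-1}K)U.
$$

*All eigenvalues of $I-J^{-1}K$ lie in $[0,1)$.*

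The matrix $I-J^{-1}K$ is the familiar fraction of missing information; see Liu et al. (1994). Theorem 6 concerns the augmentation itself. We claim no convergence rate for the Metropolis steps of Section 2.3.

## 4 An Application to Affine Term Structure Models

Take $b(y)=a+By$, constant $s_i>0$, and $S(y)=S_0+\sum_{i\le m}y_iS_i$. Let $S_0$ be positive definite and each $S_i$ positive semidefinite. For $i\le m$, require

$$
a_i>0,\qquad B_{il}\ge0\quad(l\le m,\ l\ne i),\qquad B_{ik}=0\quad(k>m).
$$

This includes the canonical form of Dai and Singleton (2000), for any $m$ and $d$. The Feller index is $(a_i+\sum_{l\ne i}B_{il}y_l)/s_i$, and it may be arbitrarily small. Let $\theta$ collect the unknown coefficients, and suppose that the restrictions hold throughout $\Theta$.

**Corollary 1** *Affine Models.*

*Theorems 1 to 3 apply to these models. Theorems 4 to 6 also apply if:*

1. *$\theta_0$ is interior and the process starts from its stationary law;*
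2. *the eigenvalues of $B$ at $\theta_0$ have negative real parts;*
3. *throughout $\Theta$, the eigenvalues of $B$ satisfy $|\operatorname{Im}\lambda|<2\pi/(3\Delta)$.*

The last condition excludes aliasing. It holds automatically when $B$ is triangular.

## 5 Conclusion

Under Assumption 1, interacting square-root factors have an explicit finite augmentation at every positive Feller index. It yields exact simulation and exact posterior sampling. Under the ergodicity and identification conditions of Section 3, it also yields regular large-sample inference.

Three limitations remain. The constants are effective but conservative, and we make no claim about practical running times. The assumptions exclude a drift that vanishes on the boundary, and a singular $S_0$ such as that of the Heston model. Finally, although (3) can serve as the state equation of a model with latent factors, our large-sample results assume that the factors are observed.

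## A Proofs

We write $a\lesssim b$, or $a=O(b)$, when $|a|\le\langle x\rangle^Cb$. In Lemmas A.1 to A.4, $C$ depends only on the dimensions, the bounds in Assumption 1 and any fixed exponents. In particular, it does not depend on $\kappa$. Afterwards it may also depend on $\kappa$ and $\Delta$.

At points within distance one of $x$, the coefficients, their derivatives, $\alpha_i^{\pm1}$, $s_i^{-1}$ and $S^{-1}$ are all $O(1)$. In Lemmas A.2 to A.4, $i\le m$ and $k,l>m$.

Let

$$
F_\alpha(w)=\sum_{h\ge0}\frac{w^h}{h!\,\Gamma(\alpha+h)}.
$$

Its normalized terms define the Bessel distribution of Yuan and Kalbfleisch (2000), with cumulants $\mu_j=(w\partial_w)^j\log F_\alpha$. Put $\mu=\mu_1$ and $\varrho_j=\mu_j-2^{1-j}\sqrt w$. The next lemma complements the moment bounds in Lemma A.1 of Amengual and Puig-Codina (2026).

**Lemma A.1** *Bessel Cumulants.*

*Let $\alpha+1/\alpha\lesssim1$ and $w\ge0$. For each fixed $j$,*

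$$
\mu\le\sqrt w+1,\qquad \mu_j\lesssim\mu\lesssim\min(w,\sqrt w),\qquad \varrho_j\lesssim\min(1,\sqrt w).
$$

*Moreover, $\partial_\alpha\log F_\alpha+\log(1+\mu)\lesssim1$, and $\partial_\alpha\mu_j\lesssim\mu(1+\mu)^{(j-3)/2}$ for $j\le3$.*

**Proof.** The case $w=0$ is immediate. The product formula for Bessel functions of order above $-1$ (Watson, 1944, Chapter 15) gives

$$
\mu(w)=\sum_n\frac{w}{w+\lambda_n},\qquad \lambda_n>0,\qquad \sum_n\lambda_n^{-1}=1/\alpha.
$$

The equation $wF''+\alpha F'=F$ gives

$$
\mu^2+\mu_2+(\alpha-1)\mu=w.\tag{5}
$$

Hence $\mu\le w/\alpha$ and $\mu^2\le w+\mu$, which prove the bounds on $\mu$.

For complex $w'$ with $|w'-w|\le w/2$, the series shows that

$$
|\mu(w')|\le3\mu(w),\qquad |\mu_2(w')|\le6\mu(w),\qquad \operatorname{Re}\mu(w')\ge0.
$$

Also $\operatorname{Re}\sqrt{w'}\ge\sqrt{w/2}$. By analytic continuation of (5),

$$
|\mu(w')-\sqrt{w'}|=\frac{|\mu_2(w')+(\alpha-1)\mu(w')|}{|\mu(w')+\sqrt{w'}|}\lesssim\frac{\mu(w)}{\sqrt w}\lesssim\min(1,\sqrt w).
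$$

Cauchy's estimates on this disc give the bounds on $\mu_j$ and $\varrho_j$.

Let $\psi$ be the digamma function. Then $\partial_\alpha\log F_\alpha=-\mathbb E\psi(\alpha+h)$. Since $\psi'(z)\lesssim1/(1+z)$ for $z\ge\alpha$,

$$
|\psi(\alpha+h)-\psi(\alpha+\mu)|^2\lesssim\frac{(h-\mu)^2}{(1+h)(1+\mu)}\le\frac{(h-\mu)^2}{(1+\mu)^2}\Big(2+\frac{4(h-\mu)^2}{1+\mu}\Big).
$$

For the second inequality, distinguish whether $1+h\ge(1+\mu)/2$. The cumulant bounds give $\mathbb E(h-\mu)^{2j}\lesssim\mu(1+\mu)^{j-1}$, so the last expression has mean $O(\mu/(1+\mu)^2)$. Together with $\psi(\alpha+\mu)=\log(1+\mu)+O(1)$, this proves the bound on $\partial_\alpha\log F_\alpha$.

Finally, $\partial_\alpha\mu_j=-\operatorname{Cov}(P_j,\psi(\alpha+h))$, where

$$
P_1=h-\mu,\qquad P_2=(h-\mu)^2,\qquad P_3=(h-\mu)^3-3\mu_2(h-\mu).
$$

We have $\operatorname{Var}P_j\lesssim\mu(1+\mu)^{j-1}$. Cauchy-Schwarz completes the proof. $\square$

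Put $\xi_i=x_i/(\bar s_it)$ and $v_i=y_i/(\bar s_it)$, and define

$$
D=1+\sum_i(\sqrt{\xi_i}-\sqrt{v_i})^2+\frac{(y_G-x_G)^\top\bar S^{-1}(y_G-x_G)}{4t},\qquad Y=1+\sum_i\log^+\frac1{v_i}.
$$

Let $H=g/\prod_iy_i^{\bar\alpha_i-1}$. Its $i$-th factor is

$$
(\bar s_it)^{-\bar\alpha_i}e^{-\xi_i-v_i}F_{\bar\alpha_i}(\xi_iv_i).
$$

Thus $H$ is positive and smooth in $y$ on all of $E$. It is symmetric in $x$ and $y$ when the barred constants are held fixed. The backward equation therefore gives $\partial_tH=\bar LH$ in the variable $y$, where

$$
\bar L=\sum_i\bar s_i(y_i\partial_i^2+\bar\alpha_i\partial_i)+\sum_{k,l}\bar S_{kl}\partial_k\partial_l.
$$

Call $\sqrt{ty_i}\,\partial_i$ and $\sqrt t\,\partial_k$ the *first-order scaled derivatives*. Call $ty_i\partial_i^2$, $t\partial_i$ and $t\partial_k\partial_l$ the *second-order scaled derivatives*. Set $\eta=\min(1,\bar\alpha_1,\dots,\bar\alpha_m)/(4d)$.

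**Lemma A.2** *The Frozen Kernel.*

*(a) We have $D\le Z\lesssim D$ and $Z/4+t\partial_t\log H\ge Z/8$.*

*(b) The first-order scaled derivatives of $\log H$ and $Z$ are $O(\sqrt Z)$, and the second-order ones are $O(Z)$. Their $\theta$-gradients, and $\nabla_\theta Z$, are $O(Z)$. Also $\nabla_\theta\log g\lesssim Z+Y$.*

*(c) For each fixed $c$, we have $g\,e^{\eta Y}(ZY)^c\lesssim\hat g$.*

**Proof.** The Gaussian block is quadratic in $(y_G-x_G)/\sqrt t$, so its bounds in (b) are immediate. Consider a square-root block, drop its index, and put $w=\xi v$. Its contribution to $t\partial_t\log H$ is

$$
\xi+v-2\mu-\bar\alpha=(\sqrt\xi-\sqrt v)^2-2\varrho_1-\bar\alpha.
$$

Since $\varrho_1\le1$, summing over the blocks gives

$$
t\partial_t\log H\ge D-1-\bar c.\tag{6}
$$

Thus $Z\ge D+8\bar c$, and (a) follows using $\varrho_1\lesssim1$.

For (b), treating $v\le1$ and $v>1$ separately gives

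$$
\mu/v\lesssim\min(\xi,\sqrt{\xi/v})\lesssim D,\qquad \varrho_j/\sqrt v\lesssim\min(\sqrt\xi,v^{-1/2})\lesssim\sqrt D.\tag{7}
$$

Up to powers of $\bar s$, the first-order scaled derivatives of $\log H$ and $Z$ are

$$
\sqrt\xi-\sqrt v+\varrho_1/\sqrt v\qquad\text{and}\qquad \sqrt v-\sqrt\xi-2\varrho_2/\sqrt v.
$$

The second-order ones are linear combinations of $1$ and $\mu_j/v$ for $j\le3$. Their bounds follow from (7).

The parameter enters this block through $\bar s$ and $\bar\alpha$. The operator $\bar s\partial_{\bar s}$ multiplies $\xi$ and $v$ by $-1$, and sends $\mu_j$ to $-2\mu_{j+1}$ and $\varrho_j$ to $-2\varrho_{j+1}$. So (7) again applies. Lemma A.1 gives

$$
\partial_\alpha\mu_1\lesssim1,\qquad \partial_\alpha\mu_j\lesssim\sqrt\mu\quad(j\le2),\qquad \partial_\alpha\mu_j\lesssim\mu\quad(j\le3).
$$

With (7), these bound the derivatives in $\bar\alpha$.

Next, $\bar s\partial_{\bar s}\log g=\xi+v-2\mu-\bar\alpha\lesssim D$, and

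$$
\partial_{\bar\alpha}\log g=\log\frac{v}{1+\mu}+O(1)\lesssim D+Y.
$$

For $v\le1$, the last bound follows from (7). For $v>1$, use also $v\lesssim D(1+\mu)$. This holds because either $\xi\ge v/4$, whence $v\le2\sqrt w\lesssim1+\mu$, or else $v\le4D$.

For (c), note that $D-1$ is proportional to $1/t$. Integrating (6) from $t$ to $t^*$ gives

$$
g(t)\le\exp\Big\{1-\frac{D-1}{1+\bar c}\Big\}\,g(t^*),
$$

so $Z^cg(t)\lesssim g(t^*)$. By the choice of $\eta$,

$$
Y^ce^{\eta Y}\lesssim e^{2\eta Y}\lesssim1+\sum_iv_i^{-\bar\alpha_i/2}.
$$

The ratio $\Gamma(\alpha/2+h)/\Gamma(\alpha+h)$ decreases in $h$ and is bounded by an absolute constant. Comparing Poisson mixtures term by term, $v_i^{-\bar\alpha_i/2}g(t^*)$ is therefore bounded by a constant times the component of $\hat g$ whose $i$-th index is halved. $\square$

Define

$$
\varpi=\prod_iy_i^{\alpha_i(y)-1}e^{Q(y_i)},\qquad \Lambda=1+\sum_i|\log y_i|,
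$$

$$
\tilde L=\sum_is_i(y_i\partial_i^2+\alpha_i\partial_i)+\sum_{k,l}S_{kl}\partial_k\partial_l.
$$

Note that $Mg=\varpi H\,e^{-\sum_iQ(x_i)}$.

**Lemma A.3** *The Adjoint at the Boundary.*

*There are functions $\gamma$ and $V$ such that, for $U\in C^2(E)$,*

$$
L^*(\varpi U)=\varpi(\tilde LU+\gamma\cdot\nabla U+VU)\quad\text{on }E^\circ.
$$

*For $|y-x|\le1$, the functions $\gamma_i/\sqrt{y_i}$ and $\gamma_k$, and their $\theta$-gradients, are $O(\Lambda)$. Moreover,*

$$
V=\sum_is_i\alpha_i\log^4y_i+O(\Lambda^3),\qquad \nabla_\theta V\lesssim\Lambda^4.\tag{8}
$$

*If $U$ has compact support in $E$, then $\int\varphi L^*(\varpi U)=\int\varpi UL\varphi$ for every $\varphi\in C^2(E)$.*

**Proof.** Put $\mathcal F=\operatorname{div}A+A\nabla\log\varpi-b$. The product rule gives

$$
L^*(\varpi U)=\varpi(LU+2\mathcal F\cdot\nabla U+VU),\qquad V=\operatorname{div}\mathcal F+\mathcal F\cdot\nabla\log\varpi.
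$$

The function $s_i\alpha_i-b_i$ vanishes at $y_i=0$. Hence $c_i=(s_i\alpha_i-b_i)/y_i$ and its first derivatives are $O(1)$.

Let $\lambda_j=\sum_i(\partial_j\alpha_i)\log y_i$ for $j\le d$. Since $\partial_i\alpha_i=0$, the functions $\lambda_j$, $\partial_i\lambda_i$ and $\partial_k\lambda_l$ are all $O(\Lambda)$. Direct calculation gives

$$
\mathcal F_i=y_ie_i,\qquad e_i=c_i+\partial_is_i+s_i\lambda_i+s_iQ'(y_i),
$$

$$
\mathcal F_k=\sum_l(\partial_lS_{kl}+S_{kl}\lambda_l)-b_k.
$$

The asserted identity therefore holds with $\gamma_i=y_i(2e_i-c_i)$, $\gamma_k=2\mathcal F_k+b_k$ and

$$
V=\sum_i\big[\alpha_ie_i+y_i\partial_ie_i+y_ie_i(\lambda_i+Q'(y_i))\big]+\sum_k\big[\partial_k\mathcal F_k+\mathcal F_k\lambda_k\big].
$$

Now

$$
Q'(z)=\log^4z+4\log^3z,\qquad zQ''(z)=4\log^3z+12\log^2z,
$$

and $\sqrt{y_i}\,Q'(y_i)\lesssim1$. Thus $\sqrt{y_i}\,e_i\lesssim\Lambda$, and the only term of $V$ that is not $O(\Lambda^3)$ is the leading part of $\sum_i\alpha_ie_i$. Differentiating in $\theta$ affects only the smooth coefficients, which gives the gradient bounds.

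Finally, integrate by parts over the region where every $y_i>\epsilon$. The boundary integrand on $y_i=\epsilon$ is

$$
y_i\varpi\,\big[\varphi(e_iU+s_i\partial_iU)-s_iU\partial_i\varphi\big].
$$

On the support of $U$, $\varpi$ is at most a constant times $\prod_iy_i^{c-1}$ for some $c>0$. The boundary integral is therefore at most a constant times $\epsilon^c\log^4\epsilon$, which tends to zero. $\square$

**Lemma A.4** *Positivity and Smoothness.*

*There is a $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the following hold on $\{f>0\}$:*

$$
|y-x|\le1,\qquad |\log M|\le\eta t^{1/16}Y,\qquad \Phi\ge Mg\,f^5\frac{\delta}{2t}.\tag{9}
$$

*Outside this set, $q=\Phi=0$. The functions $\sqrt q$ and $\sqrt\Phi$ are continuously differentiable in $\theta$, and*

$$
q+|\nabla_\theta\sqrt q|^2\lesssim\hat g,\qquad \Phi+|\nabla_\theta\sqrt\Phi|^2\lesssim(\delta/t)\,\hat g\,\mathbb I\{t<r\}.\tag{10}
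$$

**Proof.** *Localization.* On $\{f>0\}$ we have $t<r\le1$ and $t^{1/4}Z\le r^{1/4}$. The definition of $D$ gives

$$
|y-x|\lesssim\sqrt t\,Z\le(rt)^{1/4}.\tag{11}
$$

So $|y-x|\le1$ for large $\kappa$, and then $\Lambda\lesssim Y+|\log t|$. Since $Q$ is locally Hölder of order $1/2$, with polynomially growing constant,

$$
\log M\lesssim|y-x|^{1/2}\Lambda\lesssim r^{1/8}t^{1/16}Y.
$$

As $1/\eta\lesssim1$, increasing $\kappa$ gives the second bound in (9).

*Positivity.* Write $A[U,U']=\nabla U^\top A\nabla U'$, and let $\bar A$ be the second-order coefficient matrix of $\bar L$. Set

$$
\mathcal E_1=(\tilde L-\bar L)Z+2(A-\bar A)[\log H,Z],
$$

$$
\mathcal E_2=(\tilde L-\bar L)\log H+(A-\bar A)[\log H,\log H].
$$

The differences $s_i-\bar s_i$, $s_i\alpha_i-\bar s_i\bar\alpha_i$ and $S-\bar S$ are $O(|y-x|)$. Lemma A.2(b) and (11) give $\mathcal E_1,\mathcal E_2\lesssim t^{-1/2}Z^2$.

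Both $H$ and $\partial_tH$ solve the frozen equation, and $HZ=t\partial_tH+(1+9\bar c)H$. Consequently,

$$
(\bar L-\partial_t)(Hf)=H\frac\delta t\Big(\frac Z4+t\partial_t\log H\Big).
$$

Lemma A.3 and the chain rule now give the exact identity

$$
\begin{aligned}
\frac{\Phi}{Mg}={}&30f^4A[f,f]+6f^5\Big\{\frac\delta t\Big(\frac Z4+t\partial_t\log H\Big)-\delta\mathcal E_1+\gamma\cdot\nabla f\Big\}\\
&+f^6\big\{\mathcal E_2+\gamma\cdot\nabla\log H+V\big\}.
\end{aligned}\tag{12}
$$

By Cauchy-Schwarz,

$$
30f^4A[f,f]+6f^5\gamma\cdot\nabla f\ge-f^6\gamma^\top A^{-1}\gamma,\qquad \gamma^\top A^{-1}\gamma\lesssim\Lambda^2.
$$

By Young's inequality,

$$
\gamma\cdot\nabla\log H\lesssim\Lambda t^{-1/2}Z^{1/2}\le\Lambda^3+t^{-3/4}Z.
$$

The quartic term in (8) dominates all these powers of $\Lambda$: subtracting any $O(\Lambda^3)$ term from $V$ leaves a quantity bounded below by $-\langle x\rangle^C$. Also $t^{-1/2}Z^2\le t^{-3/4}Z$ and $t^{-3/4}=r^{1/4}\delta/t$. Using Lemma A.2(a) and $f\le1$, we obtain

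$$
\frac{\Phi}{Mg}\ge f^5\,\frac{\delta Z}{t}\Big(\frac34-\langle x\rangle^Cr^{1/4}\Big).
$$

For large $\kappa$ the last factor is at least $1/2$. This proves (9).

*Upper bounds.* Call a function *tame* if it and its $\theta$-gradient are $O((ZY)^c)$ on $\{f>0\}$ for some fixed $c$. Sums and products of tame functions are tame. The following functions are tame:

- $Z$, $f$, $t\partial_t\log H$, and the scaled derivatives of $Z$ and $\log H$, by Lemma A.2;
- the three coefficient differences above, divided by $\sqrt t$, by (11);
- $t^{1/4}V$, $t^{1/4}\gamma_i/\sqrt{y_i}$ and $t^{1/4}\gamma_k$, by Lemma A.3 and $t^{1/4}\Lambda^4\lesssim Y^4$.

The quantities $r$ and $\delta$ do not depend on $\theta$, and $t/\delta=r^{1/4}t^{3/4}$. Hence (12) shows that $\Phi$ equals $Mgf^4\delta/t$ times a tame function.

Moreover, $\nabla_\theta\log M\lesssim|y-x|\Lambda\lesssim Y$, and Lemma A.2 bounds $\nabla_\theta\log g$. Therefore

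$$
|\nabla_\theta\Phi|\lesssim Mgf^3\frac\delta t(ZY)^c,\qquad
\frac{|\nabla_\theta\Phi|^2}{\Phi}\lesssim Mgf\,\frac\delta t(ZY)^{2c},
$$

where the second bound uses (9). It tends to zero as $f\downarrow0$, so $\sqrt\Phi$ is continuously differentiable across the edge of its support. The same is immediate for $\sqrt q=\sqrt{Mg}\max(f,0)^3$. Finally, $M\le e^{\eta Y}$ on $\{f>0\}$, so Lemma A.2(c) gives (10). $\square$

**Proof of Theorem 1.**

*One step.* By (9), Lemma A.2(c) and the inequality $1-\max(f,0)^6\le6\delta Z$,

$$
\int|q-g|\,dy\lesssim t^{1/16}+\delta.
$$

Thus $q(t,x,y)\,dy$ converges to the point mass at $x$ as $t\downarrow0$. Integrate (2) against $\varphi\in C^{1,2}$ and use Lemma A.3. Since $\Phi$ is integrable by (10),

$$
\int q(t)\varphi(t)+\int_0^t\!\!\int\Phi\varphi=\varphi(0,x)+\int_0^t\!\!\int q\,(\partial_u+L)\varphi.\tag{13}
$$

Taking $\varphi=1$ gives

$$
\int q(t,x,y)\,dy+\int_0^t\!\!\int\Phi(u,x,y)\,dy\,du=1.\tag{14}
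$$

In particular, $\Phi(\cdot,x,\cdot)$ is a probability density on $(0,r)\times E^\circ$.

*Identification of the law.* Let $P_t$ be the transition kernel of (1), and define

$$
\nu_t(dy)=q(t,x,y)\,dy+\int_0^t\!\!\int\Phi(u,x,z)\,P_{t-u}(z,dy)\,dz\,du.
$$

By (14), this is a probability measure. Equation (13) and the forward equation for $P_t$ show that

$$
\nu_t\varphi=\varphi(x)+\int_0^t\nu_uL\varphi\,du,\qquad \varphi\in C_c^2.
$$

Assumption 1 gives $L\langle y\rangle^j\le C_j\langle y\rangle^j$ for every $j\ge1$. The moments of $\nu_t$ are therefore bounded on finite time intervals.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous probability solution of the forward equation with $\int_0^\Delta\nu_t(|A|+|b|)\,dt<\infty$ is the family of marginals of a solution to the martingale problem. That solution has continuous paths and marginals on the closed set $E$, so it stays in $E$. By uniqueness,

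$$
\nu_t=P_t(x,\cdot).\tag{15}
$$

*Finiteness of the skeleton.* Generate an infinite chain $(t_k,z_k)$ by drawing $(t_{k+1}-t_k,z_{k+1})$ from $\Phi(\cdot,z_k,\cdot)$. Let $N=\#\{k\ge1:t_k<\Delta\}$.

By (10) and (14), $\int q(t,x,y)\,dy\ge1-\langle x\rangle^C(t/r)^{1/4}$. Hence, for some $C_1$,

$$
\int_0^r\!\!\int q\ge\langle x\rangle^{-C_1}.
$$

Take $\varphi(t,y)=e^{-\lambda t}\langle y\rangle^{j+C_1}$, with $\lambda$ so large that $(\partial_t+L)\varphi\le-\varphi$. Each step has duration and length at most one. Applying (13) up to time $r$ therefore gives, for a constant $c>0$,

$$
\mathbb E\{\varphi(t_{k+1},z_{k+1})\mid t_k,z_k\}\le\varphi(t_k,z_k)-c\,e^{-\lambda t_k}\langle z_k\rangle^j.
$$

Summing over $k$ yields the first of the two bounds

$$
\mathbb E\Big\{\sum_{k=0}^N\langle z_k\rangle^j\Big\}\lesssim1,\qquad
\mathbb E\Big\{\Big(\sum_{k=0}^N\langle z_k\rangle^j\Big)^2\Big\}\lesssim1.\tag{16}
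$$

For the second, expand the square, apply the first bound from the earlier of each pair of indices, and apply it again with a larger $j$.

In particular, $\mathbb E N\lesssim1$. Iterating (15) $k$ times expresses $P_\Delta(x,\cdot)$ as the marginal of (3) over $\{N<k\}$, plus a nonnegative remainder of mass $\mathbb P(N\ge k)$. This mass tends to zero. $\square$

**Proof of Theorem 2.** By (14), the densities $\Phi(t,z,y)\mathbb I\{t<\rho\}$ and $q(\rho,z,y)$ together form a probability law, on the disjoint union of continuing and terminal moves.

The variable $rU^4$ has density $\delta/(4t)$ on $(0,r)$. The algorithm is thus a rejection sampler for this law, with acceptance probability $1/(5\langle z\rangle^{C_0})$. Its accepted moves have joint density (3). The expected number of proposals is $5\,\mathbb E\sum_{k=0}^N\langle z_k\rangle^{C_0}$, which is bounded by (16). $\square$

**Proof of Theorem 3.** By Theorem 1 and Tonelli's theorem, integrating the skeletons out of (4) gives the prior times the exact likelihood. The normalizing constant is finite for almost every sample, because its integral over the sample is one.

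Consider the skeleton that divides the segment from $x_{n-1}$ to $x_n$ into $k$ equal steps of duration $\Delta/k$. Since $(\sqrt\xi-\sqrt v)^2\le|\xi-v|$, the values of $Z$ along it are bounded uniformly in $k$ and $\theta$, whereas $\delta\to0$. For large $k$, every factor in (3) is therefore positive for all $\theta$. By compactness, there is a nonempty open set $\mathcal O$ of skeleton configurations on which (4) is positive for every $\theta$. In particular, the normalizing constant is positive.

From any state of positive density, one sweep can move the skeletons into $\mathcal O$ and then move $\theta$ anywhere in $\Theta$. The next sweep can move to any skeletons compatible with that $\theta$, and then reject the parameter proposal. Two sweeps thus reach every set of positive posterior probability. The chain is irreducible and aperiodic, and it leaves (4) invariant. Such a chain converges in total variation from almost every starting value (Tierney, 1994, Theorem 1). $\square$

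**Proof of Theorem 4.** We use two standard facts.

- A family of densities whose square root is pointwise continuously differentiable, and whose information is finite and continuous, is differentiable in quadratic mean (Van der Vaart, 1998, Lemma 7.6).
- This property passes to the law of any statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988).

By (10), the one-step law in the proof of Theorem 2 has information $I_\theta(\rho,z)$ of norm at most $\langle z\rangle^C$. The envelope $\hat g$ is continuous in $\theta$ and has constant mass. Generalized dominated convergence shows that $I_\theta$ is continuous. The one-step law is therefore differentiable in quadratic mean, and its score has mean zero.

The score $\sigma^c$ of (3) is the sum of the one-step scores. These are martingale differences, so its information is

$$
J_\theta(x)=\mathbb E_\theta\sum_{k=0}^NI_\theta(\Delta-t_k,z_k)\lesssim1.
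$$

Scheffé's lemma and the second bound in (16) show that $J_\theta(x)$ is continuous in $\theta$. The two facts now give differentiability of both families. The observed score is $\sigma=\mathbb E\{\sigma^c\mid x,y\}$, so $K\le J$. Integrating along segments in $\Theta$ also gives

$$
\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\int\big(\sqrt{p^c_\theta}-\sqrt{p^c_{\theta'}}\big)^2\lesssim|\theta-\theta'|^2.\tag{17}
$$

By (17) and dominated convergence, the quadratic-mean expansions remain valid after integration over $\nu_0$.

Let $1+w_n$ be the square root of the $n$-th factor of $R_T(u)$, and let $\sigma_n$ be the $n$-th score. Then

$$
\sum_n\mathbb E\Big(w_n-\frac{u^\top\sigma_n}{2\sqrt T}\Big)^2\to0.
$$

Also, $-2\mathbb E\{w_n\mid\text{past}\}$ is the squared $L^2$ distance between the square roots of the two transition densities. The ergodic theorem gives, in probability,

$$
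\max_n|w_n|\to0,\qquad \sum_nw_n^2\to\tfrac14u^\top Ku,\qquad 2\sum_n\mathbb E\{w_n\mid\text{past}\}\to-\tfrac14u^\top Ku.
$$

Expanding $2\sum_n\log(1+w_n)$ proves LAN with $\zeta_T=T^{-1/2}\sum_n\sigma_n$. The central limit theorem for stationary ergodic martingale differences gives the limit of $\zeta_T$.

The skeletons are conditionally independent given the observations, so the augmented sequence is also stationary and ergodic. The same argument applies to it. $\square$

**Proof of Theorem 5.** We follow Le Cam's testing argument, as in Van der Vaart (1998, Theorem 10.1), using martingale tests. For bounded vector-valued $\varphi$, write $P_\theta\varphi(x)=\int\varphi(x,y)p_\theta(x,y)\,dy$.

There are a bounded $\varphi$ and a constant $c>0$ such that

$$
|\nu_0(P_\theta\varphi-P_{\theta_0}\varphi)|\ge c|\theta-\theta_0|\qquad\text{on }\Theta.\tag{18}
$$

Near $\theta_0$, take the truncated score $\sigma\mathbb I\{|\sigma|\le R'\}$. The derivative of its mean is nonsingular for large $R'$. Away from $\theta_0$, identification supplies a separating function for each $\theta$. By (17) and compactness, finitely many of these suffice, and we append them to $\varphi$.

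The quotients $(P_\theta\varphi-P_{\theta_0}\varphi)(x)/|\theta-\theta_0|$ are $O(1)$ by (17). By differentiability, they extend continuously to the compact set obtained by replacing $\theta_0$ with its sphere of directions. The uniform ergodic theorem therefore shows that, with probability tending to one, (18) holds with the empirical law of $x_0,\dots,x_{T-1}$ in place of $\nu_0$, and with $c/2$ in place of $c$.

Put

$$
m_T(\theta)=T^{-1}\sum_n\{\varphi(x_{n-1},x_n)-P_\theta\varphi(x_{n-1})\}.
$$

Let $\mathcal A_T$ be the event that the empirical version of (18) holds and $|m_T(\theta_0)|\le cR/(4\sqrt T)$. On $\mathcal A_T$, we have $|m_T(\theta)|\ge c|\theta-\theta_0|/4$ whenever $|\theta-\theta_0|\ge R/\sqrt T$.

Under $\theta$, $Tm_T(\theta)$ is a martingale with bounded increments. Azuma's inequality gives

$$
\mathbb P_{\theta_0}(\mathcal A_T^c)\le Ce^{-c'R^2}+o(1),\qquad
\mathbb P_{\theta_0+u/\sqrt T}(\mathcal A_T)\le Ce^{-c'|u|^2}\quad(|u|\ge R).
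$$

Consequently,

$$
\mathbb E_{\theta_0}\Big\{\mathbb I_{\mathcal A_T}\int_{|u|>R}R_T(u)\,\pi(\theta_0+u/\sqrt T)\,du\Big\}\le C\int_{|u|>R}e^{-c'|u|^2}du.
$$

For each fixed $u$, the variables $R_T(u)$ are uniformly integrable: their means are at most one and their limit has mean one. On events where $\zeta_T$ is bounded, LAN and dominated convergence therefore give

$$
\int_{|u|\le R}\big|R_T(u)-e^{u^\top\zeta_T-u^\top Ku/2}\big|\,du\to0
$$

in probability. Since $\zeta_T$ is tight, this holds without the restriction. Use the continuity of the prior, let $R\to\infty$, and normalize.

For the augmented data, use the same events $\mathcal A_T$ and note that $J\ge K$ is nonsingular. $\square$

**Proof of Theorem 6.** Given the data and the intermediate skeletons, $\theta$ and $\theta'$ are independent draws from the augmented-data posterior. We first show that its normal approximation remains valid when the skeletons are drawn from their posterior.

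Let $\mathcal B_T$ be the event that the total variation error of this approximation exceeds a fixed $\epsilon$. By Theorem 5 and contiguity, $\mathbb P^c_{\theta_0+u/\sqrt T}(\mathcal B_T)\to0$ for each $u$.

The posterior probability of $\mathcal B_T\cap\{\sqrt T|\theta-\theta_0|\le R\}$ is a ratio. Its numerator has expectation at most

$$
C\int_{|u|\le R}\mathbb P^c_{\theta_0+u/\sqrt T}(\mathcal B_T)\,du\to0.
$$

Its denominator, $\int R_T(u)\pi(\theta_0+u/\sqrt T)\,du$, is bounded away from zero in probability. Letting $R\to\infty$ and using Theorem 5, the posterior probability of $\mathcal B_T$ tends to zero.

Up to a vanishing total variation error, the two rescaled draws therefore have the form

$$
(\Xi_T+\varepsilon,\ \Xi_T+\varepsilon'),\qquad \Xi_T=J^{-1}\zeta^c_T-K^{-1}\zeta_T,
$$

where $\varepsilon,\varepsilon'$ are independent $\mathcal N(0,J^{-1})$ variables, independent of $\Xi_T$. By Theorem 5, the first component tends to $\mathcal N(0,K^{-1})$ given the data. Dividing characteristic functions shows that $\Xi_T$ tends to $\mathcal N(0,K^{-1}-J^{-1})$.

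This gives the stated joint limit. The eigenvalue bound follows from $0<K\le J$ and the finiteness of $J$. $\square$

**Proof of Corollary 1.** Admissible affine equations are well posed (Filipović and Mayerhofer, 2009). The other parts of Assumption 1 follow from compactness of $\Theta$.

When $B$ is stable, the process converges in law from every starting point to a unique stationary distribution (Jin et al., 2020). The stationary sampled chain is therefore ergodic. Choose $P$ positive definite with $B^\top P+PB=-I$. Since $A$ grows linearly, the function $U=(1+y^\top Py)^j$ satisfies $LU\le-cU+C$. Thus all stationary moments are finite. By Theorem 1, $\nu_0$ has a density.

Let $\tilde B$ be the $(d+1)$-dimensional matrix for which $(1,\mathbb E_xX_t)=e^{t\tilde B}(1,x)$. Its eigenvalues are zero and those of $B$. The matrix exponential is injective, with injective differential, on matrices whose eigenvalues have imaginary parts in $(-\pi,\pi)$. Hence the conditional mean determines $(a,B)$, with injective differential.

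Regard $A$ as a linear function of $(1,y)$. The conditional covariance is

$$
2\int_0^\Delta e^{(\Delta-t)B}A\big(e^{t\tilde B}(1,x)\big)e^{(\Delta-t)B^\top}dt.
$$

For fixed $(a,B)$, this is a linear transformation of $A$ built from three commuting operators. Its eigenvalues have the form

$$
2\int_0^\Delta e^{(\Delta-t)(\lambda+\lambda')+t\lambda''}dt,
$$

where $\lambda,\lambda',\lambda''$ are eigenvalues of $\tilde B$. None vanishes, because $|\operatorname{Im}(\lambda+\lambda'-\lambda'')|\Delta<2\pi$.

The map from $\theta$ to the first two conditional moments is therefore injective, with injective differential. These moments are polynomials in $x$ and $\nu_0$ has a density, so identification follows.

Finally, suppose that $u^\top Ku=0$. Then $u^\top\sigma=0$ almost surely. Differentiability in quadratic mean and locally bounded fourth moments allow us to differentiate the first two conditional moments under the integral. Their derivatives in direction $u$ vanish for $\nu_0$-almost every $x$, so $u=0$. $\square$

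## References

Ahdida, A., and A. Alfonsi. (2013). "Exact and high-order discretization schemes for Wishart processes and their affine extensions". *Annals of Applied Probability*, 23(3).

Aït-Sahalia, Y., and R. L. Kimmel. (2010). "Estimating affine multifactor term structure models using closed-form likelihood expansions". *Journal of Financial Economics*, 98(1).

Amengual, D., and L. Puig-Codina. (2026). "A Bayesian analysis of the Cox-Ingersoll-Ross model". Banco de España, Documentos de Trabajo, 2640.

Bally, V., and A. Kohatsu-Higa. (2015). "A probabilistic interpretation of the parametrix method". *Annals of Applied Probability*, 25(6).

Beskos, A., O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. (2006). "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes". *Journal of the Royal Statistical Society B*, 68(3).

Blanchet, J., J. Jin and H. Liu. (2026). "Exact simulation of multivariate diffusions and bridges". arXiv:2610.11330.

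Blanchet, J., and F. Zhang. (2020). "Exact simulation for multivariate Itô diffusions". *Advances in Applied Probability*, 52(4).

Cox, J. C., J. E. Ingersoll and S. A. Ross. (1985). "A theory of the term structure of interest rates". *Econometrica*, 53(2).

Dai, Q., and K. J. Singleton. (2000). "Specification analysis of affine term structure models". *Journal of Finance*, 55(5).

Elerian, O., S. Chib and N. Shephard. (2001). "Likelihood inference for discretely observed nonlinear diffusions". *Econometrica*, 69(4).

Epstein, C. L., and R. Mazzeo. (2016). "Harnack inequalities and heat kernel estimates for degenerate diffusion operators arising in population biology". *Applied Mathematics Research eXpress*, 2016(2).

Eraker, B. (2001). "MCMC analysis of diffusion models with application to finance". *Journal of Business & Economic Statistics*, 19(2).

Filipović, D., and E. Mayerhofer. (2009). "Affine diffusion processes: Theory and applications". *Radon Series on Computational and Applied Mathematics*, 8.

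Filipović, D., E. Mayerhofer and P. Schneider. (2013). "Density approximations for multivariate affine jump-diffusion processes". *Journal of Econometrics*, 176(2).

Jenkins, P. A., and D. Spanò. (2017). "Exact simulation of the Wright-Fisher diffusion". *Annals of Applied Probability*, 27(3).

Jin, P., J. Kremer and B. Rüdiger. (2020). "Existence of limiting distribution for affine processes". *Journal of Mathematical Analysis and Applications*, 486(2).

Le Cam, L., and G. L. Yang. (1988). "On the preservation of local asymptotic normality under information loss". *Annals of Statistics*, 16(2).

Li, P., and S.-T. Yau. (1986). "On the parabolic kernel of the Schrödinger operator". *Acta Mathematica*, 156.

Liu, J. S., W. H. Wong and A. Kong. (1994). "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes". *Biometrika*, 81(1).

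Ning, B. (2026). "Local asymptotic normality for Cox-Ingersoll-Ross drift parameters under high-frequency sampling and the strict Feller condition". arXiv:2611.19479.

Overbeck, L. (1998). "Estimation for continuous branching processes". *Scandinavian Journal of Statistics*, 25(1).

Overbeck, L., and T. Rydén. (1997). "Estimation in the Cox-Ingersoll-Ross model". *Econometric Theory*, 13(3).

Pei, X., M. Kim and V. Rao. (2026). "Exact Gibbs sampling for stochastic differential equations with gradient drift and constant diffusion". arXiv:2602.00512.

Roberts, G. O., and O. Stramer. (2001). "On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm". *Biometrika*, 88(3).

Sermaidis, G., O. Papaspiliopoulos, G. O. Roberts, A. Beskos and P. Fearnhead. (2013). "Markov chain Monte Carlo for exact inference for diffusions". *Scandinavian Journal of Statistics*, 40(2).

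Tierney, L. (1994). "Markov chains for exploring posterior distributions". *Annals of Statistics*, 22(4).

Trevisan, D. (2016). "Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients". *Electronic Journal of Probability*, 21.

Van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions* (2nd ed.). Cambridge University Press.

Yuan, L., and J. D. Kalbfleisch. (2000). "On the Bessel distribution and related problems". *Annals of the Institute of Statistical Mathematics*, 52.
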